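# Bounds on the storage needed to recover eigenvectors of Hermitian matrices from matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits must be stored so that an eigenvector of an $N\times N$ Hermitian matrix $A$ with $\|A\|\le1$ can be rebuilt to accuracy $\varepsilon$ using $q$ products with $A$. We fix the spectrum, take the worst case over eigenbases, and allow exact arithmetic and shared random numbers. Up to an additive error, the answer is the minimum of $\log_2\det(1+p(A)^2/\varepsilon^2)$ over real polynomials of degree at most $q$ that equal one at the wanted eigenvalue. The error is $O(\log N)$ when $q$ and $\varepsilon$ are fixed and the spectrum has an atomless limiting distribution. The lower bound covers all encodings and all adaptive algorithms. We extend the bounds to several eigenvectors, and evaluate them asymptotically for a class of symmetric spectra with a void.

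## 1. Introduction

The Kaniel–Paige–Saad theory, which Johnson and Kennedy [1] adapted to eigenvalues near a void in the spectrum, describes what $q$ products with a matrix achieve when nothing is known about the wanted eigenvector. This paper determines what they achieve when $S$ bits about it have been kept from an earlier calculation.

Fix $\lambda_1,\dots,\lambda_N\in[-1,1]$, in any order, integers $k,q\ge1$ with $k\le N$, and $0<\varepsilon\le1$. Let $A=U\Lambda U^\dagger$, where $\Lambda=\operatorname{diag}(\lambda_j)$ and $U$ is unitary with columns $z_j$. The wanted eigenvectors are $z_1,\dots,z_k$. A *scheme* has two parts.

- An *encoder* sees $U$ and writes a *record* of fixed length.
- A *decoder* is given the record and an index $i\le k$. It multiplies $A$ by at most $q$ adaptively chosen vectors and returns $y_i\ne0$.

Both may depend on the spectrum, perform arbitrary measurable computations, and share random numbers independent of $U$. For every $U$ we require that, with probability at least $\frac12$, $\tan\angle(y_i,z_i)\le\varepsilon$ for all $i\le k$. Let $S$ be the least possible record length in bits.

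A *filter* is a function $M(x)=P(x)^\dagger P(x)$ of real $x$, where $P$ is a matrix polynomial of degree at most $q$ with $k$ columns, such that $M(\lambda_i)\ge\varepsilon^{-2}e_ie_i^\dagger$ for $i\le k$. Put

$$B=B(q,\varepsilon)=\inf_{M}\ \sum_{j=1}^N\log_2\det\bigl(1+M(\lambda_j)\bigr),$$

the infimum being over filters. For one eigenvector this reduces to a problem for real polynomials:

$$B=\min_{\deg p\le q,\ p(\lambda_1)=1}\ \log_2\det\bigl(1+\varepsilon^{-2}p(A)^2\bigr).\tag{1.1}$$

**Theorem 1.** *For every spectrum, $S\le B+1$. Conversely, let $0<h\le1$ and suppose that*

$$N\ge4k(q+1)^2\quad\text{and no interval of length }h\text{ contains more than }N/(4q)\text{ eigenvalues}.\tag{1.2}$$

*If $k=1$ put $\chi=1$. If $k>1$ assume $4k\varepsilon^2\le1$ and put $\chi=1+4k\varepsilon^2$. Then, with an absolute constant $C$,*

$$S\ge\frac B\chi-CE,\qquad E=k^2q^2\Bigl(q\ln\frac2h+k\ln\frac2\varepsilon+\ln N\Bigr).$$

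If $k,q,\varepsilon$ are fixed and the spectrum has an atomless limiting distribution, then $E=O(\ln N)$. For one eigenvector the theorem then gives the exact limiting number of bits per component.

For example, let $k=1$ and $\lambda_1=0$, and let the limiting distribution be the equilibrium measure of $[-1,-\Delta]\cup[\Delta,1]$. With $\varepsilon=e^{-\ell q}$ we shall find

$$\lim_{q\to\infty}\ \lim_{N\to\infty}\frac S{Nq}=\log_2^+\bigl((1-\Delta^2)\cosh^2\ell\bigr),\tag{1.3}$$

where $\log^+=\max(0,\log)$. This vanishes precisely when $\ell\le\operatorname{artanh}\Delta$, the rate given by the Chebyshev polynomial of the shifted and squared matrix. Every faster rate needs a record of length proportional to $N$, and (1.3) gives the constant.

In §2 we describe where the problem arises and what was known. Section 3 collects elementary facts, and §4 bounds the probability that a random block Krylov space is exceptionally good. In §5 we prove Theorem 1 and give an efficient encoder for $k=1$. The examples of §6 establish (1.3), compare distinct with degenerate eigenvalues, and treat one random ensemble, up to constant factors, for $q$ as large as a fixed fraction of $N$.

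## 2. Applications

The motivation in [1] is the Neuberger operator of lattice QCD. Its evaluation is accelerated by deflating the eigenvectors of the Hermitian Dirac operator that lie in or near a void. Such vectors are computed once and used many times, so they must be kept, and this is expensive. For a related Dirac operator, Clark, Jung and Lehner [6] report 9.3 and 36 terabytes per configuration for 2000 eigenvectors. They reduce this by 85–90% using a short number format and Lüscher's local coherence [7], and their eigensolver smooths imprecise vectors with a few conjugate gradient steps. Balabanov et al. [8] avoid storing a deflation basis by regenerating it from a random sketch. Both methods exchange memory for products with the matrix, and Theorem 1 gives the best rate of exchange for eigenvectors when only the spectrum is known.

Without a record, upper bounds go back to Kaniel, Paige and Saad [2, 3, 4] and, for random starting vectors, to Kuczyński and Woźniakowski [5]. Lower bounds for adaptive eigenvalue algorithms were proved in [9, 10]. Chewi et al. [11] showed that adaptive algorithms can be simulated in block Krylov spaces, which has led to sharp lower bounds for linear systems [12, 13]. These results do not allow stored information about the matrix. To allow it we must estimate exponentially small success probabilities with the correct exponent. We know of no earlier formula for the storage cost of an eigenvector in this setting.

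Several of our tools are borrowed. Section 4.1 is a version of the simulation in [11], and §5.1 uses Shannon's random coding argument [14]. The rounding in §5.4 is Babai's [15], with steps matched to a Cholesky diagonal as in work on quantized matrix multiplication [16]. Appendix B uses an adaptive form of a decomposition due to Bourgade, Hughes, Nikeghbali and Yor [17]. From [1] we use the shifted and squared polynomial, but not the inequalities for Ritz values.

## 3. Basic Properties of Random Vectors and Filters

Throughout, $C$ and $c$ are positive absolute constants. Gaussian variables are centred, complex and circularly symmetric, and *standard* means that the entries are independent with unit variance. A Gaussian row vector $x$ with covariance $\Sigma=\mathbb E\,x^\dagger x$, and a standard Gaussian $g\in\mathbb C^r$, satisfy

$$\mathbb E\,e^{-\|x\|^2}=\frac1{\det(1+\Sigma)},\qquad \Pr(\|g\|^2\ge t)=e^{-t}\sum_{l<r}\frac{t^l}{l!}\le(1+t)^re^{-t}\quad(t\ge0).\tag{3.1}$$

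The unit ball and unit sphere of a complex normed space of dimension $d$ contain $\delta$-nets of at most $(3/\delta)^{2d}$ points, for $\delta\le1$.

A Haar distributed unitary $U$ can be revealed one vector at a time. Given its restriction to a subspace $\mathcal D$, it maps $\mathcal D^\perp$ to $(U\mathcal D)^\perp$ by a uniformly distributed isometry. If a unit vector $u\perp\mathcal D$ is chosen using only what has been revealed, then $Uu$ is uniform on the unit sphere of $(U\mathcal D)^\perp$. Likewise, for a unit vector $w\perp U\mathcal D$ chosen in this way, $U^\dagger w$ is uniform on the unit sphere of $\mathcal D^\perp$. After either step the same description holds for the enlarged subspace.

The constant matrix $\varepsilon^{-2}1$ is a filter. Multiplying a filter for accuracy $\sqrt t\,\varepsilon$ by $t\ge1$ gives one for accuracy $\varepsilon$, and $\ln(1+tx)\le t\ln(1+x)$. Hence

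$$B\le kN\log_2(1+\varepsilon^{-2}),\qquad B(q,\varepsilon)\le t\,B(q,\sqrt t\,\varepsilon).\tag{3.2}$$

For $k=1$, let $u$ be the unit vector along $P(\lambda_1)$. Then $M(x)\ge(\operatorname{Re}u^\dagger P(x))^2$, with equality at $\lambda_1$, which gives (1.1).

Finally, let $p$ be a vector polynomial of degree at most $q$, and write $\|p\|_\infty=\max_{[-1,1]}\|p(x)\|$. Under (1.2),

$$\|p(\lambda_j)\|\ge\eta\|p\|_\infty\quad\text{for at least }N/2\text{ indices }j>k,\qquad\eta=(h/5)^q.\tag{3.3}$$

To see this, suppose that $\|p\|_\infty=\|p(x_0)\|=1$ and put $f=p(x_0)^\dagger p$. If $x\in[-1,1]$ is at distance at least $h/2$ from each zero $\zeta$ of $f$, then $|x_0-\zeta|\le2+|x-\zeta|\le(5/h)|x-\zeta|$. Thus $|f(x)|\ge\eta$. At most $N/4$ eigenvalues are excluded, and $k\le N/4$.

## 4. Subspace Bounds

Let $r=k(q+1)$, and let $G$ be a standard Gaussian $N\times r$ matrix with rows $g_j$.

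### 4.1. Reduction to Block Krylov Spaces

Let $U$ be Haar distributed. Consider a deterministic algorithm that makes $q$ rounds of $k$ products with $A$ and returns an $N\times k$ matrix $Y$. We claim that $U$ and $G$ can be coupled so that

$$z_j^\dagger Y=g_jP(\lambda_j)\qquad(j=1,\dots,N)\tag{4.1}$$

for some random $r\times k$ matrix polynomial $P$ of degree at most $q$.

Reveal $U$ as in §3, starting from $\mathcal D=0$. In each round, first apply $U^\dagger$ to the $k$ query vectors $x$, and then apply $U$ to the $k$ vectors $\Lambda U^\dagger x$. At the end apply $U^\dagger$ to the columns of $Y$. Whenever an application of $U^\dagger$ needs a uniform unit vector in $\mathcal D^\perp$, project an unused column of $G$ onto $\mathcal D^\perp$ and normalize it. This adds that column to $\mathcal D$, and happens at most $r$ times. The applications of $U$ use independent randomness, and add the vectors $\Lambda U^\dagger x$ to $\mathcal D$.

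By induction, after $s$ rounds $\mathcal D$ lies in the column span of $G,\Lambda G,\dots,\Lambda^sG$. The columns of $U^\dagger Y$ therefore lie in this span with $s=q$, which is (4.1).

### 4.2. Exceptionally Good Krylov Spaces

Let $\mathcal V$ be the space of $\mathbb C^r$-valued polynomials of degree at most $q$, with norm $\|\cdot\|_\infty$. Its dimension is $d=k(q+1)^2$. For $p\in\mathcal V$ put

$$\|p\|_G^2=\sum_{j>k}|g_jp(\lambda_j)|^2\le\|G\|_F^2\,\|p\|_\infty^2 .$$

**Proposition.** *Assume (1.2) and $0<\varepsilon\le1$. The probability that there exists $P=(p_1,\dots,p_k)\in\mathcal V^k$ with*

$$g_iP(\lambda_i)=\varepsilon^{-1}e_i^\dagger,\qquad\|p_i\|_G\le1\qquad(i\le k)\tag{4.2}$$

*is at most $2^{-B+CE}$.*

*Proof.* We first bound the size of $P$, then replace $P$ by a point of a net, and finally estimate the probability for each such point.

Put $\kappa=3N/\varepsilon$. By (3.2) we have $\kappa^2/2\ge Nr+B$, so

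$$\Pr(\|G\|_F>\kappa)\le2^{Nr}e^{-\kappa^2/2}\le2^{-B}.$$

Put $R=12\kappa\eta^{-2}2^{2B/N}$, and take a $1/(R\kappa)$-net of the unit sphere of $\mathcal V$. Suppose that $\|G\|_F\le\kappa$ and that some $p$ has $\|p\|_\infty>R$ and $\|p\|_G\le1$. Then some net point $p'$ has $\|p'\|_G\le2/R$. A Gaussian of variance at least $\eta^2$ has modulus at most $t$ with probability at most $t^2/\eta^2$. By (3.3) and $2d\le N/2$, such a net point exists with probability at most

$$(3R\kappa)^{N/2}\Bigl(\frac2{R\eta}\Bigr)^N=2^{-B}.$$

At a cost of $2\cdot2^{-B}$ we may thus assume that $\|G\|_F\le\kappa$ and that $\|p_i\|_\infty\le R$ in (4.2).

Next put $\tau=1/(2\kappa\sqrt N)$ and $\delta=\tau/(\kappa^2\sqrt k)$. Replace each column of $P$ by a nearest point in a $\delta$-net of the ball of radius $R$. By (3.2) there are at most $(3R/\delta)^{2dk}\le2^{CE}$ possible results. The new $P$ satisfies

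$$\|g_iP(\lambda_i)-\varepsilon^{-1}e_i^\dagger\|\le\tau/\kappa,\qquad\|p_i\|_G^2\le1+2\kappa^{-2},\qquad\|g_i\|\le\kappa\qquad(i\le k).\tag{4.3}$$

It remains to bound the probability of (4.3) for a fixed $P$ in the net. Define

$$\widetilde M=P^\dagger P+\tau^2,\qquad a_i=\varepsilon^{-1}\bigl\|e_i^\dagger\widetilde M(\lambda_i)^{-1/2}\bigr\|,\qquad D=\operatorname{diag}(a_i),\qquad M=D\widetilde MD .$$

Then $(M(\lambda_i)^{-1})_{ii}=\varepsilon^2$, which implies $M(\lambda_i)\ge\varepsilon^{-2}e_ie_i^\dagger$. So $M$ is a filter, generated by stacking $PD$ on $\tau D$.

Since $\|P\widetilde M^{-1/2}\|\le1$ and $\|\widetilde M^{-1/2}\|\le1/\tau$, (4.3) implies $a_i\le\|g_i\|+1/\kappa$. The event is therefore empty unless every $a_i\le2\kappa$, which we now assume. It then implies

$$\|g_i\|^2\ge a_i^2-3\quad(i\le k),\qquad\sum_{j>k}\|g_jP(\lambda_j)D\|^2=\sum_{i\le k}a_i^2\|p_i\|_G^2\le8k+\sum_{i\le k}a_i^2 .$$

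These $k+1$ events involve different rows of $G$, so they are independent. By (3.1), the $i$th has probability at most $(1+4\kappa^2)^re^{3-a_i^2}$. By (3.1) and Markov's inequality, the last has probability at most

$$e^{8k+\sum_ia_i^2}\,\Pi^{-1},\qquad\Pi=\prod_{j>k}\det\bigl(1+DP(\lambda_j)^\dagger P(\lambda_j)D\bigr).$$

The factors $e^{\pm a_i^2}$ cancel, so (4.3) has probability at most $e^{11k}(1+4\kappa^2)^{kr}\Pi^{-1}$.

To compare $\Pi$ with $2^B$, note that $M-DP^\dagger PD=\tau^2D^2\le1/N$, and that $\|M(\lambda_i)\|\le1+4k\kappa^2R^2$. As $M$ is a filter,

$$2^B\le\prod_{j=1}^N\det(1+M(\lambda_j))\le(2+4k\kappa^2R^2)^{k^2}e^k\,\Pi .$$

Thus (4.3) has probability at most $2^{-B+CE}$. Summing over the net completes the proof. ∎

## 5. Storage Bounds

### 5.1. The Upper Bound

Let $M=P^\dagger P$ be a filter, with $P(x)=\sum_{l\le q}C_lx^l$. Let $G$ be a standard Gaussian matrix of the matching size, and put $Y=\sum_lA^lGC_l$. Horner's rule gives any one column $y_i$ of $Y$ with $q$ products.

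The rows of $U^\dagger Y$ are independent Gaussians with covariances $M(\lambda_j)$. Since $M(\lambda_i)\ge\varepsilon^{-2}e_ie_i^\dagger$, we may represent its columns jointly as

$$U^\dagger y_i=\varepsilon^{-1}\zeta_ie_i+Xe_i .$$

Here the $\zeta_i$ are standard Gaussians, independent of each other and of $X$, and $X$ has independent Gaussian rows with covariances at most $M(\lambda_j)$.

We have $\tan\angle(y_i,z_i)\le\varepsilon$ whenever $|\zeta_i+\varepsilon X_{ii}|>\|Xe_i\|$. Given $X$, these events are independent. Each has probability at least $e^{-\|Xe_i\|^2}$, because among discs of a given radius the centred one has the largest Gaussian measure. By (3.1), they all occur with probability at least

$$\mathbb E\,e^{-\|X\|_F^2}\ge\prod_{j=1}^N\det(1+M(\lambda_j))^{-1}.\tag{5.1}$$

Let $s=\lfloor B\rfloor+1$, and choose $M$ so that the right side is at least $2^{-s}$. The shared random numbers supply $2^s$ independent copies of $G$, and the record is the index of one that succeeds. There is one with probability at least $1-e^{-1}$. Hence $S\le B+1$.

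### 5.2. The Lower Bound

Take a scheme with $S$ bits and let $U$ be Haar distributed. By averaging we can fix the shared random numbers so that the scheme still succeeds with probability at least $\frac12$. For each fixed record, the $k$ decoders run side by side form an algorithm as in §4.1.

Suppose that it succeeds. After scaling the columns we can write

$$U^\dagger Y=\begin{pmatrix}1+F\\X\end{pmatrix},\qquad F_{ii}=0,\qquad\|Fe_i\|^2+\|Xe_i\|^2\le\varepsilon^2 .$$

If $k=1$ then $F=0$. Otherwise $\|F\|,\|X\|\le\sqrt k\,\varepsilon\le\frac12$. Multiplying on the right by $(1+F)^{-1}$ preserves the form (4.1) and turns the upper block into the identity. The columns of the lower block then have norms

$$\|Xe_i-X(1+F)^{-1}Fe_i\|\le\|Xe_i\|+2\sqrt k\,\varepsilon\|Fe_i\|\le\sqrt\chi\,\varepsilon .$$

So (4.2) holds with $\sqrt\chi\,\varepsilon\le1$ in place of $\varepsilon$. By the Proposition and (3.2), each fixed record succeeds with probability at most $2^{-B/\chi+CE}$. Summing over the records gives

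$$\tfrac12\le2^{S-B/\chi+CE},$$

which completes the proof of Theorem 1. ∎

### 5.3. The Limit of Large Matrices

Fix $q$, $\varepsilon$ and $\lambda_1,\dots,\lambda_k$. Suppose that the empirical distribution of the eigenvalues converges weakly to an atomless measure $\sigma$. The distribution functions then converge uniformly, so (1.2) holds with a fixed $h$ for all large $N$. We claim that

$$\frac BN\longrightarrow\beta=\inf_M\int\log_2\det(1+M)\,d\sigma .\tag{5.2}$$

Using a fixed filter gives $\limsup B/N\le\beta$. Conversely, take for each $N$ a filter whose cost is at most $B+1$. By (3.3), each column $p$ of its polynomial satisfies $\frac N2\log_2(1+\eta^2\|p\|_\infty^2)\le B+1$. By (3.2) these filters form a bounded set of polynomials of degree at most $2q$. The functions $\log_2\det(1+M)$ are therefore bounded and equicontinuous, and their empirical averages differ from their $\sigma$-integrals by $o(1)$. This proves (5.2).

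It follows that $S/N\to\beta$ when $k=1$. When $k>1$ and $4k\varepsilon^2\le1$, all limit points of $S/N$ lie in $[\beta/\chi,\beta]$.

### 5.4. An Efficient Encoder

The encoder of §5.1 searches an exponentially long list. For one eigenvector, least squares and rounding do almost as well.

**Theorem 2.** *Let $k=1$, and let $p$ be a real polynomial of degree at most $q$ with $p(\lambda_1)=1$. Put*

$$b=\sum_j\log_2\Bigl(1+\frac{p(\lambda_j)^2}{\varepsilon^2}\Bigr),\qquad n=\sum_j\frac{p(\lambda_j)^2}{\varepsilon^2+p(\lambda_j)^2}.$$

*There is a scheme with $b+O(n\log(2+b/n))$ bits whose encoder, given $z_1$ and $p$, uses $O(nq)$ products and $O(Nn^2)$ further arithmetic operations besides the vector updates that accompany them.*

As $\frac12\le n\le b$, the length is always $O(b)$, and it is $(1+o(1))b$ when $n=o(b)$.

*Proof.* Put $F=4p(A)/\varepsilon$, with eigenvalues $f_j$, and let $m=\lceil Cn\rceil$ with $C$ large. Let $\Omega$ be a shared $N\times m$ matrix of independent Gaussians of variance $1/m$, and put $w_j=z_j^\dagger\Omega$. For $v\in\mathbb C^m$ consider

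$$\Phi(v)=\|v\|^2+\|F(\Omega v-z_1)\|^2=v^\dagger Kv+f_1^2|w_1v-1|^2,\qquad K=1+\sum_{j>1}f_j^2w_j^\dagger w_j .$$

From $K\ge1+f_j^2w_j^\dagger w_j$ and Jensen's inequality,

$$\mathbb E\operatorname{tr}(1-K^{-1})=\sum_{j>1}\mathbb E\,f_j^2w_jK^{-1}w_j^\dagger\le\sum_{j>1}\frac{f_j^2}{1+f_j^2}\le16n .$$

Thus $w_1(1-K^{-1})w_1^\dagger\ge0$ has mean at most $16n/m$, while $\|w_1\|^2$ has mean $1$ and variance $1/m$. With probability at least $0.9$ we therefore have $w_1K^{-1}w_1^\dagger\ge\frac12$. Minimizing subject to $w_1v=1$ then shows that $\min\Phi\le2$.

Write $\Phi(v)=\min\Phi+\|R(v-v_0)\|^2$, where $R$ is the upper triangular Cholesky factor of $1+\Omega^\dagger F^2\Omega$. Then $R_{ii}\ge1$; put $b_i=\lceil\log_2R_{ii}\rceil$. By back substitution choose

$$v_i\in2^{-b_i}m^{-1/2}(\mathbb Z+\mathrm i\mathbb Z)\quad\text{with}\quad|(R(v-v_0))_i|^2\le\frac1{2m}.$$

Then $\Phi(v)\le4$, so $\|v\|\le2$ and $\|p(A)\Omega v-z_1\|\le\varepsilon/2$. The decoder returns $p(A)\Omega v$, which is accurate enough.

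Hadamard's inequality in the eigenbasis gives $\det R^\dagger R\le\prod_j(1+f_j^2\|w_j\|^2)$. The right side has mean $\prod_j(1+f_j^2)\le2^be^{15n}$. With probability at least $0.9$, therefore, $2\sum b_i\le b+O(n)$.

The fractional parts of the real and imaginary parts of the $\sqrt m\,v_i$ take $2\sum b_i$ bits. Self-delimiting codes for their integer parts and for the $b_i$ take

$$O\Bigl(\sum_i\log(2+\sqrt m\,|v_i|)+\sum_i\log(2+b_i)\Bigr)=O\bigl(n\log(2+b/n)\bigr)$$

bits, by concavity. The encoder's work consists of forming $F\Omega$ and $R$ and solving triangular systems. ∎

### 5.5. Discussion

For $k=1$ and a standard Gaussian vector $v$, the calculation of §5.1 gives the identity

$$\Pr\bigl(\tan\angle(p(A)v,z_1)\le\varepsilon\bigr)=\prod_{j>1}\bigl(1+p(\lambda_j)^2/\varepsilon^2\bigr)^{-1}\qquad(p(\lambda_1)=1).$$

The classical theory asks for a polynomial that is small at *every* unwanted eigenvalue, so that this product is near one and no record is needed. Formula (1.1) lets the polynomial be large at some eigenvalues, and charges about $2\log_2|p(\lambda_j)/\varepsilon|$ bits for each. Up to the term $CE$, the best use of a record is to name a good starting vector for a Krylov space.

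The result has three limitations. First, the lower bound is informative only when $B\gg E$, so $q$ and $k$ must be small compared with a power of $N$. We do not know how far $E$ can be reduced. Second, we have not analysed rounding errors in the decoder. Third, the lower bound concerns arbitrary eigenbases. It does not exclude better compression for a lattice operator, but it shows that any substantial improvement must use more than the spectrum, as local coherence does.

## 6. Examples

### 6.1. Eigenvalues in a Void

For $0\le\Delta<1$ let $\omega_\Delta$ be the equilibrium measure of the two bands $\Delta\le|x|\le1$:

$$d\omega_\Delta=\frac{|x|\,dx}{\pi\sqrt{(1-x^2)(x^2-\Delta^2)}}.$$

We consider the mixtures $\sigma=\int\omega_\Delta\,d\nu(\Delta)$, where $\nu$ is a probability measure on $[0,1)$. These include every probability density $f(|x|)/\sqrt{1-x^2}$ with $f$ nondecreasing. Indeed, a constant $f$ gives $\omega_0$, a step at $a>0$ is obtained from

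$$\int_a^x\frac{x}{\sqrt{x^2-\Delta^2}}\,\frac{a\,d\Delta}{\Delta\sqrt{\Delta^2-a^2}}=\frac\pi2\qquad(x>a),$$

and a general $f$ is a positive superposition of these. Put $L=\ln(1/\varepsilon)$ and

$$\psi_\ell(x)=\operatorname{arcosh}\max\bigl(1,\sqrt{1-x^2}\cosh\ell\bigr),\qquad I(\ell)=\frac2{\ln2}\int\psi_\ell\,d\sigma .$$

**Theorem 3.** *Let $\sigma$ be such a mixture, and let $\beta$ be given by (5.2).*

*(a) If $\lambda_1=\dots=\lambda_k=0$, then $\beta\ge kq\,I(L/q)$. If also $q$ is even, then for every $u\ge0$*

$$\beta\le kq\,I\Bigl(\frac{L+u}q\Bigr)+6ke^{-2u}.$$

*(b) Let $\lambda_1,\dots,\lambda_k$ be fixed and distinct, the least being $-\mu$ and the greatest $\mu$, and suppose that $\sigma([-\mu,\mu])=0$. If $L=\ell q$ with $\ell>0$ fixed, then as $q\to\infty$*

$$\beta=q\,I(\ell_\mu)+O(1),\qquad\cosh\ell_\mu=\frac{\cosh\ell}{\sqrt{1-\mu^2}},$$

*where the implied constant depends on $\ell$ and $\lambda_1,\dots,\lambda_k$.*

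*Proof.* (a) For any filter, $M(0)$ is invertible and its inverse has diagonal entries at most $\varepsilon^2$. Hadamard's inequality gives $\det M(0)\ge e^{2kL}$. Apply (A.3) of Appendix A to $w=\det(1+M)$, with $n=kq$, $\ell=L/q$ and $\mu=0$. Integrating over $\nu$ and using (A.2) gives the lower bound.

For the upper bound, take $\phi$ from (A.1) with $2m=q$ and $\ell=(L+u)/q$. Let $P$ be $\phi/(\varepsilon\phi(0))$ times the identity. Then

$$\ln\det(1+M)\le k\ln\bigl(1+4e^{-2u}e^{2q\psi_\ell}\bigr)\le2kq\psi_\ell+4ke^{-2u}.$$

(b) The measure $\nu$ is carried by $[\mu,1)$. Apply (A.3) with $n=q$ to $w=1+\operatorname{tr}M\le\det(1+M)$. With (A.2) this gives $\beta\ge qI(\ell_\mu)$.

For the upper bound, take $\phi$ from (A.1) with parameter $\ell_\mu$ and $m=\lfloor(q-k+1)/2\rfloor$. Let $l_i$ be the Lagrange polynomials of $\lambda_1,\dots,\lambda_k$, and let $P$ be the single row with entries $l_i\phi/(\varepsilon\phi(\lambda_i))$. Then $M(\lambda_i)=\varepsilon^{-2}e_ie_i^\dagger$. Since $\psi_{\ell_\mu}(\lambda_i)\ge\ell$, we have $\varepsilon\phi(\lambda_i)\ge\frac12e^{-k\ell}$. Hence $\det(1+M)=1+\|P\|^2=O(e^{2q\psi_{\ell_\mu}})$ on $[-1,1]$. ∎

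Thus, for fixed $\ell=L/q$ with $I(\ell)>0$ and large $q$, a $k$-fold eigenvalue costs $k$ times as much as a simple one. In contrast, the leading cost of $k$ distinct eigenvalues in the void depends only on the outermost pair: one stored vector serves them all, and the polynomials separate them. This puts a price on the distinction between exact and near degeneracy discussed in [1]. In both cases filters built from the shifted and squared Chebyshev polynomial are asymptotically optimal among all schemes.

### 6.2. Numerical Values

For $\sigma=\omega_\Delta$, (A.2) gives $I(\ell)=\log_2^+((1-\Delta^2)\cosh^2\ell)$. Theorem 3(a) and §5.3 then prove (1.3); for odd $q$ we use $q-1$ products in the upper bound.

In this limit, a record of $s$ bits per component has the same effect as widening the void from $\Delta$ to $\Delta'=\tanh\ell$, where

$$1-\Delta'^2=2^{-s/q}(1-\Delta^2).$$

The bounds are already close for moderate parameters. With $k=1$ and $\varepsilon=10^{-8}$, the constant filter costs about 53 bits per complex component. Theorem 3(a) gives the following ranges for $\lim_{N\to\infty}S/N$.

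| $\Delta$ | $q$ | $u$ | lower bound | upper bound |
|---|---|---|---|---|
| 0 | 100 | 1.5 | 4.8 | 6.0 |
| 0.1 | 100 | 1.5 | 3.4 | 4.6 |
| 0 | 1000 | 2.7 | 0.48 | 0.68 |

### 6.3. Long Iterations

With no void, $\sigma=\omega_0$, we have $qI(L/q)\sim L^2/(q\ln2)$ as $L/q\to0$. For one ensemble with this spectral distribution, the same order of magnitude persists far beyond the range of Theorem 1.

**Theorem 4.** *Let $V$ be a Haar distributed $N\times N$ unitary matrix and let $A=(V-V^\dagger)/2\mathrm i$. Let the wanted eigenvector $z$ belong to the eigenvalue nearest zero. Suppose that the decoder is not told the spectrum, and that the success probability is averaged over $V$. If $\ln N\le L\le q\le N/C$, the least record length lies between $cNL^2/q$ and $CNL^2/q$.*

*Proof.* The hypotheses make $N$ and $L$ large when $C$ is large.

For the upper bound take $\phi$ from (A.1) with $m=\lfloor q/2\rfloor$ and $\ell=12L/q$. For $|x|\le c\ell$ we have $\psi_\ell(x)\ge\ell/2$, and so $\phi(x)\ge\frac12e^{3L}\ge N/\varepsilon$. The number of eigenvalues of $V$ in an arc has mean $N/2\pi$ times its length, and variance at most this mean [19]. With probability at least $0.98$, therefore, $A$ has an eigenvalue in $[-c\ell,c\ell]$ and $O(NL/q)$ eigenvalues in $[-\ell,\ell]$.

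Normalize $\phi$ at the wanted eigenvalue to obtain $p$. Each eigenvalue in $[-\ell,\ell]$ contributes $O(L)$ to $\log_2\det(1+p(A)^2/\varepsilon^2)$, and the others contribute $O(1)$ in total. Now apply §5.1. The normalization does not affect the direction of the output, so the decoder need not know it.

For the lower bound, replace each product with $A$ by one product with $V$ and one with $V^\dagger$. Almost surely $Vz=\zeta z$ for some $\zeta$. Append to the record a grid point $\zeta'$ on the unit circle within $\varepsilon/q$ of $\zeta$. This takes $O(L)$ bits. Put $W=\bar\zeta'V$.

A successful output can be scaled so that $\|y-z\|\le\varepsilon$. The vector $x=q^{-1}\sum_{j<q}W^jy$ then satisfies

$$\|x-z\|\le2\varepsilon,\qquad\|(1-W)x\|=\frac{\|(1-W^q)y\|}q\le\frac{3\varepsilon}q\le\frac{4\varepsilon}q\|x\|.$$

After $q$ further products, and so $t=3q$ in all, $W$ is known on a subspace containing $x$. Fix the shared random numbers as in §5.2. For each fixed extended record $W$ is Haar distributed, and (B.1) of Appendix B applies with $v=L-3$. Summing over the records shows that the record length $S$ obeys

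$$S+O(L)\ge\frac{N(L-3)^2}{48q}.$$

Since $N/q\ge C$, this proves the lower bound. ∎

## Appendix A. Chebyshev Polynomials and an Extremal Problem

The map $\xi_\Delta(x)=(1+\Delta^2-2x^2)/(1-\Delta^2)$ sends each band onto $[-1,1]$, and sends $\omega_\Delta$ to the arcsine law. If $\Delta=\tanh\ell$, then $\xi_\Delta=\cosh2\psi_\ell$ on $[-\Delta,\Delta]$. So the polynomial $\phi=T_m\circ\xi_{\tanh\ell}$, of degree $2m$, satisfies

$$|\phi|\le e^{2m\psi_\ell}\ \text{ on }[-1,1],\qquad\phi\ge\tfrac12e^{2m\psi_\ell}\ \text{ on }[-\tanh\ell,\tanh\ell].\tag{A.1}$$

The logarithmic potential of the arcsine law gives

$$\int\ln|x-y|\,d\omega_{\tanh\ell}(y)=\psi_\ell(x)-\ln(2\cosh\ell)\qquad(-1\le x\le1).$$

If $\Delta\le\tanh\ell$, integrate this against $\omega_\Delta$ and exchange the integrals, noting that the potential of $\omega_\Delta$ equals $\ln(\frac12\sqrt{1-\Delta^2})$ on its support. If $\Delta>\tanh\ell$, then $\psi_\ell$ vanishes on that support. In both cases

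$$\int\psi_\ell\,d\omega_\Delta=\ln^+\bigl(\sqrt{1-\Delta^2}\cosh\ell\bigr).\tag{A.2}$$

**Lemma A.** *Let $0\le\mu\le\Delta<1$ and $\ell\ge0$. If a real polynomial $w$ of degree at most $2n$ satisfies $w\ge1$ on $[-1,1]$ and $w(\pm\mu)\ge e^{2n\ell}$, then*

$$\int\ln w\,d\omega_\Delta\ge2n\ln^+\Bigl(\sqrt{\frac{1-\Delta^2}{1-\mu^2}}\,\cosh\ell\Bigr).\tag{A.3}$$

*Proof.* Write $w(x)w(-x)=Q(\xi_\Delta(x))$, where $\deg Q\le2n$ and $Q\ge1$ on $[-1,1]$. By the Fejér–Riesz theorem,

$$Q\bigl(\tfrac12(t+t^{-1})\bigr)=a(t)\,a(1/t),$$

where $a$ is a real polynomial of degree at most $2n$ with $a(0)>0$ and no zeros in the closed unit disc. The mean value property gives $\int\ln w\,d\omega_\Delta=\ln a(0)$.

Put $f(t)=t\,a(t)^{-1/n}$. As $|a|\ge1$ on the circle, $f$ maps the disc into itself. Each zero $\zeta$ of $a$ has $\operatorname{Re}\frac t{t-\zeta}<\frac12$ in the disc, so

$$\operatorname{Re}\frac{tf'(t)}{f(t)}=1-\frac1n\sum_\zeta\operatorname{Re}\frac t{t-\zeta}>0 .$$

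Thus $f$ is starlike, and in particular univalent [18]. Hence $f/(1+f)^2$ is univalent too. Koebe's growth theorem [18] states that a univalent function $F$ on the disc with $F(0)=0$ obeys $|F(t)|\ge|F'(0)|\,|t|/(1+|t|)^2$. Therefore

$$\frac{f(t)}{(1+f(t))^2}\ge a(0)^{-1/n}\frac t{(1+t)^2}\qquad(0<t\le1).$$

Take $t=e^{-2\gamma}$, where $\gamma\ge0$ and $\cosh^2\gamma=(1-\mu^2)/(1-\Delta^2)$. Then $\frac12(t+t^{-1})=\xi_\Delta(\mu)$. The maximum principle gives $|t^{2n}a(1/t)|\le a(t)$, whence

$$e^{4n\ell}\le a(t)\,a(1/t)\le f(t)^{-2n}.$$

So $f(t)\le e^{-2\ell}$, and the growth inequality yields $a(0)^{1/n}\ge\cosh^2\ell/\cosh^2\gamma$. Together with $\ln w\ge0$ this proves (A.3). ∎

## Appendix B. A Determinant Estimate

**Lemma B.** *Let $W$ be a Haar distributed $N\times N$ unitary matrix. Suppose that $t\le N/2$ adaptive products with $W$ or $W^\dagger$ reveal its restriction to $\mathcal D$. For $0<v\le t$,*

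$$\Pr\Bigl(\|(1-W)x\|\le\frac2t\,e^{-1-v}\ \text{ for some unit }x\in\mathcal D\Bigr)\le e^{-Nv^2/(16t)}.\tag{B.1}$$

*Proof.* We may assume that each product increases $\dim\mathcal D$ by one. Let $\Pi_s$ be the orthogonal projector onto $\mathcal D$ after $s$ products, and put $W_s=W\Pi_s$. Then $W_{s+1}=W_s+wu^\dagger$, with unit vectors $u\perp\operatorname{ran}\Pi_s$ and $w\perp\operatorname{ran}W_s$. One of them is determined by the past, and the other is uniform on the unit sphere of a space of dimension $n=N-s$.

For $0<\rho\le1$,

$$\det(1-\rho W_{s+1})=\det(1-\rho W_s)\,(1-\rho u^\dagger y),\qquad y=(1-\rho W_s)^{-1}w .$$

From $y=w+\rho W_sy$ we get $\|y\|^2=1+\rho^2\|\Pi_sy\|^2$. So $|u^\dagger y|\le1$ for all such $u$ and $w$. Given the past, the last factor therefore has the law of $1-b\xi$, where $0\le b\le1$ and $\xi$ is a coordinate of a uniform unit vector in $\mathbb C^n$. It is almost surely nonzero, which justifies the inverses inductively.

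For real $\alpha$ with $|\alpha|\le N/8$, Gauss's hypergeometric sum and $(\ln\Gamma)''(x)\le1/(x-1)$ give

$$\mathbb E|1-b\xi|^{2\alpha}=\sum_{j\ge0}\binom\alpha j^2\frac{b^{2j}\,j!\,\Gamma(n)}{\Gamma(n+j)}\le\frac{\Gamma(n)\Gamma(n+2\alpha)}{\Gamma(n+\alpha)^2}\le e^{4\alpha^2/N}.$$

Let $H$ be the compression of $W$ to the final $\mathcal D$, so that $\det(1-\rho H)=\det(1-\rho W_t)$. Put $\rho=e^{-2/t}$ and $Z=|\det(1-\rho H)/\det(1-H)|$. Iterating the last bound, for $\alpha$ in the numerator and $-\alpha$ in the denominator, and applying the Cauchy–Schwarz inequality, we obtain $\mathbb EZ^\alpha\le e^{4\alpha^2t/N}$.

On the other hand, $\|H\|\le1$ implies

$$(1-\rho H)^\dagger(1-\rho H)\ge\rho\,(1-H)^\dagger(1-H)+(1-\rho)^2 .$$

If $\delta$ is the least singular value of $1-H$, it follows that

$$Z\ge\frac{\rho^{(t-1)/2}(1-\rho)}\delta\ge\frac2{e\,t\,\delta}.$$

On the event in (B.1) this is at least $e^v$. Markov's inequality with $\alpha=Nv/(8t)$ finishes the proof. ∎

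## References

1. C. Johnson and A. D. Kennedy, *Bounds on the convergence of Ritz values from Krylov subspaces to interior eigenvalues of Hermitean matrices*, arXiv:1110.3034 (2011).
2. S. Kaniel, *Estimates for some computational techniques in linear algebra*, Math. Comp. 20 (1966), 369–378.
3. C. C. Paige, *The computation of eigenvalues and eigenvectors of very large sparse matrices*, Ph.D. thesis, University of London, 1971.
4. Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal. 17 (1980), 687–706.
5. J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl. 13 (1992), 1094–1122.
6. M. A. Clark, C. Jung and C. Lehner, *Multi-Grid Lanczos*, arXiv:1710.06884 (2017).
7. M. Lüscher, *Local coherence and deflation of the low quark modes in lattice QCD*, JHEP 07 (2007), 081.
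8. O. Balabanov, C. Ju, K. He, A. Jeendgar and M. W. Mahoney, *Preconditioning via randomized range deflation (RandRAND)*, arXiv:2509.19747 (2025).
9. M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, arXiv:1804.01221 (2018).
10. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT, 2020.
11. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM 71 (2024).
12. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842 (2026).
13. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955 (2026).
14. C. E. Shannon, *Coding theorems for a discrete source with a fidelity criterion*, IRE Nat. Conv. Rec., part 4 (1959), 142–163.
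15. L. Babai, *On Lovász' lattice reduction and the nearest lattice point problem*, Combinatorica 6 (1986), 1–13.
16. O. Ordentlich and Y. Polyanskiy, *High-rate quantized matrix multiplication*, preprint (2026).
17. P. Bourgade, C. P. Hughes, A. Nikeghbali and M. Yor, *The characteristic polynomial of a random unitary matrix: a probabilistic approach*, Duke Math. J. 145 (2008), 45–69.
18. P. L. Duren, *Univalent Functions*, Springer, 1983, Chapter 2.
19. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019, Chapter 4.
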